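# Learning Closed Recursive Determinate Clauses: Tight Equivalence-Query Bounds for Logical Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen showed that forced simulation identifies one closed $k$-ary recursive determinate clause of depth $d$, over predicates of arity at most $a$, from polynomially many equivalence queries. We determine the optimal degree of this polynomial for learners whose hypotheses classify by entailment. For constants $a\ge2$ and $d,k\ge1$, and declarations with $n$ modes, the worst-case number of queries is $\Theta(n^{(k+1)a\tau+1})$, where $\tau=\sum_{i<d}(a-1)^i$. Forced simulation attains this bound. The lower bound allows unlimited computation and arbitrary first-order theories as hypotheses. As in Cohen's model, counterexamples are adversarial and may contain base facts.

For Datalog hypotheses of polynomial size without invented predicates, counterexamples of size $O(n^{1+\epsilon})$ already force $\Omega(n^{ka\tau})$ queries. With invented predicates, the number of queries can be made polynomial in $n$ and the sizes of the database and counterexamples, with degree independent of $k$. None of these results uses a complexity assumption.

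## 1. Introduction

Recursion is a basic difficulty in inductive logic programming, and few classes of recursive programs are known to be efficiently learnable from examples alone. One such class is due to Cohen (1995a). It consists of single determinate clauses of constant depth with a constant number of closed recursive calls.

Cohen's learner guesses the recursive calls and attaches them to a most specific clause. It then deletes literals, by *forced simulation*, as positive counterexamples arrive. When a guess is refuted, it starts again with the next one. Its query bound is therefore a product: the number of guesses times the length of the most specific clause.

This product looks wasteful. A standard remedy is to pursue all guesses together and let them vote, which replaces the number of guesses by its logarithm. Cohen's (1995b) hardness results do not exclude such an improvement, since they concern larger classes of targets.

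We show that no learner whose conjectures are logic programs can improve the worst-case query bound by more than a constant factor. The reason is that a program can use its own conclusions as premises. We construct a chain of inferences in which each step is accepted by all candidate targets but at most one, while the whole chain is accepted by none. A logical hypothesis must reject a step or accept the chain. Either choice gives the teacher an almost uninformative counterexample.

Throughout, $a\ge2$ bounds the arity, $d\ge1$ the depth, and $k\ge1$ the number of recursive calls. These are constants, on which asymptotic notation may depend. Put

$$\tau=1+(a-1)+\cdots+(a-1)^{d-1},\qquad \alpha=(k+1)a\tau+1 .$$

The table summarizes our results for declarations of size $n$ and an empty database. A *plain* program is a Datalog program that defines only the target predicate. Here $\epsilon>0$ is arbitrary, and $\delta>0$ depends on $\epsilon,a,d,k$.

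| Hypotheses | Counterexample size | Worst-case queries |
|---|---|---|
| First-order theories | $O(n^{1+\alpha/a})$, or unrestricted | $\Theta(n^{\alpha})$ |
| Plain, at most $2^{n^\delta}$ clauses | $O(n^{a\tau+2+\epsilon})$ | $\Theta(n^{\alpha})$ |
| Plain, at most $2^{n^\delta}$ clauses | $O(n^{1+\epsilon})$ | $\Omega(n^{ka\tau})$ |
| Datalog with invented predicates | at most $K$, $K\ge 1$ | $O(K^a n^{a\tau+1}\log n)$ |
| Arbitrary classifiers | unrestricted | $\Omega(n^{a\tau+1})$ and $O(n^{a\tau+1}\log n)$ |

The lower bounds are worst-case over determinate descriptions, which may contain base facts for the target predicate. They concern equivalence queries, and do not assert hardness of pac-learning.

Section 2 gives definitions, and Section 3 counts the queries of forced simulation. Section 4 proves the matching lower bound. Section 5 treats small counterexamples, and Section 6 shows that the restrictions on hypotheses are needed. We then discuss related work and conclude.

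## 2. Background

### 2.1 Logic Programs

We use the framework of Cohen (1995a). The target predicate is $p$, of arity at most $a$, and a *goal* is a ground $p$-atom. An *extended instance* is a pair $(f,D)$, where $f$ is a goal and the *description* $D$ is a finite set of ground facts. Its size is $|D|$. Relative to a database $DB$, a program $H$ *covers* $(f,D)$ if $H\cup DB\cup D\models f$.

Goals that belong to $DB\cup D$ are *base facts*. They supply the base case when the target is a single recursive clause.

### 2.2 Restrictions on Targets

A variable of a body literal is an *input* if it occurs in the head or an earlier literal, and an *output* otherwise. A *mode* marks each argument of a predicate as input ($+$) or output ($-$). A *declaration* $Dec$ specifies the head predicate and the permitted modes, and its size is the number of modes.

Head variables have depth zero. An output has depth one more than the greatest depth of an input of its literal, or depth one if there is no input. The language $d$-Depth-$k$-Rec consists of the clauses, without constants or function symbols, that have depth at most $d$ and at most $k$ recursive literals, all without outputs. Targets must satisfy the declaration.

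Facts are drawn from a fixed set $\mathcal F$ in which every declared mode is *determinate*: the inputs of a fact determine its outputs. The upper bounds below, like Cohen's, hold for every such $\mathcal F$.

For the lower bounds, $DB$ is empty. We take $\mathcal F$ to be a disjoint union of infinitely many copies of every finite determinate set of facts over our vocabulary. Thus any finite determinate description is available after renaming its constants.

### 2.3 Hypotheses and Queries

An *equivalence query* presents a hypothesis. The teacher either confirms that it covers the same instances as the target, or returns a counterexample. The learner must halt with an equivalent hypothesis. We write $n_t$ for the target's size and $n_e$ for the size of the largest counterexample so far.

A *theory* is any set of first-order sentences, possibly using new predicates and function symbols, with coverage defined by entailment as above. Coverage by a theory is monotone in $D$ and has the following property.

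> **Chaining.** If $H$ covers $(f',D)$ and $(f,D\cup\{f'\})$, then $H$ covers $(f,D)$.

A *plain program* is a finite set of function-free definite clauses whose heads all use $p$. It may contain constants. We impose no restriction on its modes, determinacy, depth, clause length or recursion.

Our lower bounds use an extreme form of Angluin's (1990) approximate fingerprints. Given a finite set $\mathcal T$ of targets, a *fingerprint* of $H$ is an instance on which $H$ agrees with at most one member of $\mathcal T$.

**Lemma 1** *Suppose that the members of $\mathcal T$ are permitted hypotheses and that every permitted hypothesis has a fingerprint. Then every deterministic learner for $\mathcal T$ can be forced to ask $|\mathcal T|-1$ queries, all answered by fingerprints. Against the same teacher, a randomized learner limited to $Q$ queries identifies a uniformly random target with probability at most $(Q+1)/|\mathcal T|$.*

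**Proof:** The fingerprint of a target separates it from all other targets, so the targets are pairwise inequivalent. Fix a fingerprint for each hypothesis, and let the teacher return it whenever it is a counterexample.

Fix the learner's random bits, and consider the run in which every query is answered by its fingerprint. The first $Q$ answers are valid for all but at most $Q$ targets. If the learner then halts, its output is correct for at most one remaining target. Both assertions follow. ∎

## 3. The Cost of Forced Simulation

We first restate Cohen's algorithm in a form convenient for counting. Let $Dec$ have size $n$.

Each output position of a nonrecursive mode defines a partial function of at most $a-1$ inputs. Form terms from these functions and the head variables. The number of terms of depth at most $i$ is bounded by $N_i$, where

$$N_0=a,\qquad N_{i+1}=a+anN_i^{a-1}.$$

Hence $N_d=O(n^\tau)$. All terms below have depth at most $d$.

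A *condition* is an equation between terms, or a nonrecursive atom on terms whose predicate has a declared mode with no outputs. It holds at a goal if its terms are defined there and it is true in $DB\cup D$. A *call* is a $p$-atom on terms, and a *guess* is a set of at most $k$ calls. The numbers of conditions and guesses are, respectively,

$$M=O(n^{a\tau+1}),\qquad P=O(n^{ka\tau}).$$

For a guess $\rho$ and a set $\Gamma$ of conditions, let $\langle\rho,\Gamma\rangle$ be the clause with body $\Gamma\cup\rho$. It becomes a Datalog clause on flattening the terms and eliminating equations by unification.

Given $\rho$ and $(f,D)$, define the *active* goals inductively. A goal is active if it is not a base fact, and it is either $f$ or the value of a call of $\rho$ at an active goal.

**Lemma 2** *Every target is equivalent to some $\langle\rho^*,\Gamma^*\rangle$. A clause $\langle\rho,\Gamma\rangle$ covers $(f,D)$ if and only if $\langle\rho,\emptyset\rangle$ covers it and every condition in $\Gamma$ holds at every active goal.*

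**Proof:** See Appendix A. ∎

Create one *candidate* for each guess, initially containing all $M$ conditions. When a candidate $\langle\rho,\Gamma\rangle$ misclassifies an example, *update* it as follows.

- If the example is negative, or is not covered by $\langle\rho,\emptyset\rangle$, discard the candidate.
- Otherwise delete the conditions that fail at some active goal.

An update takes polynomial time, since there are polynomially many goals. By Lemma 2, each candidate is updated at most $M+1$ times. The candidate for $\rho^*$ always retains $\Gamma^*$, so it never covers a negative example and is never discarded. Querying one surviving candidate at a time gives the following quantitative form of Cohen's Theorem 7.

**Proposition 3** *Forced simulation identifies $d$-Depth-$k$-Rec in polynomial time with at most $P(M+1)=O(n^\alpha)$ equivalence queries. Each hypothesis is a single plain clause.*

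## 4. A Lower Bound for All Theories

### 4.1 Constructing the Targets

Let $n\ge2$, and let $V$ be the set of internal nodes of the complete $(a-1)$-ary tree of height $d$. Thus $|V|=\tau$. A *position* is a triple

$$(r,s,v)\in[k+1]\times[a]\times V,$$

and $r$ is its *row*.

For every position $\pi$ and $i\in[n]$, introduce an $a$-ary predicate $g_{\pi,i}$ with mode $(+,\ldots,+,-)$. We call these predicates *symbols*, and write them as functions of $a-1$ arguments. Add $a$-ary predicates $q_1,\ldots,q_n,p$, each with mode $(+,\ldots,+)$. The resulting declaration $Dec_n$ has size $\alpha n+1$.

A target chooses one symbol for each position and one predicate $q_i$. Let $t_{r,s}$ be the term with the symbol chosen for $(r,s,v)$ at each node $v$, and with $X_s$ at every leaf. The target is the flattened form of

$$p(X_1,\ldots,X_a)\leftarrow q_i(t_{k+1,1},\ldots,t_{k+1,a})\ \wedge\ \bigwedge_{r=1}^{k}p(t_{r,1},\ldots,t_{r,a}).$$

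We call its $q_i$-atom the *guard*. Let $\mathcal T_n$ be the set of these $n^\alpha$ clauses. Each belongs to $d$-Depth-$k$-Rec, satisfies $Dec_n$, and has only $\alpha+k$ body literals.

> **Example.** For $a=2$ and $d=k=1$, the targets have the form
>
> p(X,Y) ← g(X,U) ∧ g′(Y,V) ∧ q(U,V) ∧ g″(X,X′) ∧ g‴(Y,Y′) ∧ p(X′,Y′).
>
> There are $n$ choices for each of five predicates, and $\alpha=5$.

We will repeatedly use one consequence of determinacy. A goal that is not a base fact is derivable by a target exactly when the guard holds there and all $k$ subgoals are defined and derivable.

### 4.2 The Lower Bound

**Theorem 4** *Every theory has a fingerprint for $\mathcal T_n$ of size $O(n^{1+\alpha/a})$. Consequently, a deterministic learner whose hypotheses are theories needs at least $n^\alpha-1$ queries on $\mathcal T_n$. A randomized one needs $\Omega(n^\alpha)$ queries to succeed with probability $1/2$.*

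**Proof:** We build a description in which the recursion passes a checkpoint for every target. To keep it small, each argument of $p$ runs through its own cycle, and the cycles have coprime lengths.

Let $b=\lceil n^{1/a}\rceil$, and fix an injection $\mathrm{code}:[n]\to[b]^a$. The *$s$-share* of a target consists of its terms $t_{1,s},\ldots,t_{k+1,s}$ and the $s$-th digit of $\mathrm{code}(i)$, where $q_i$ is its guard predicate. Its $a$ shares determine the target. For each $s$ there are at most

$$B=b\,n^{(k+1)\tau}=O(n^{\alpha/a})$$

shares.

By Bertrand's postulate, choose a prime $\ell_s\in(2^{s-1}B,2^sB]$ for each $s\in[a]$. Assign an $s$-share to every residue modulo $\ell_s$, so that each $s$-share is assigned to some nonzero residue.

An integer $t$ *names* a target if, for every $s$, the residue $t\bmod\ell_s$ is assigned that target's $s$-share. An integer names at most one target. Put $\Lambda=\prod_s\ell_s$. By the Chinese remainder theorem, every target is named by some $t\in[\Lambda-1]$.

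**The description.** The constants are $0,1,\ldots,b$ and the tuples $\langle s,z,j,x\rangle$. Here $s\in[a]$, $z$ is a residue modulo $\ell_s$, the *level* $j$ satisfies $0\le j<(k+1)d$, and the *flag* $x$ is $0$ or $1$.

For every symbol $g$, all $s,z,j$, and all flags $x_1,\ldots,x_{a-1}$, the description $G$ contains one fact

$$g(\langle s,z,j,x_1\rangle,\ldots,\langle s,z,j,x_{a-1}\rangle,u).$$

To define $u$, put $r=\lfloor j/d\rfloor+1$. Let $y=0$ if all input flags are zero and $g$ occurs in the term $t_{r,s}$ of the share assigned to $z$. Otherwise let $y=1$. Then:

1. If $g$ belongs to a root position in row $k+1$, then $u$ is the digit of that share when $y=0$, and $u=0$ when $y=1$.
2. Otherwise, if $j+1<(k+1)d$, then $u=\langle s,z,j+1,y\rangle$.
3. Otherwise $u=\langle s,z+1,0,0\rangle$.

In addition, $G$ contains $q_i(\bar u)$ for every $i\in[n]$ and every $\bar u\in\{0,\ldots,b\}^a$ except $\bar u=\mathrm{code}(i)$.

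This description is determinate and has no base facts. Its size is $O(nB+n^2)=O(n^{1+\alpha/a})$. Define

$$\varphi_t=p(\langle1,t\bmod\ell_1,0,0\rangle,\ldots,\langle a,t\bmod\ell_a,0,0\rangle).$$

**Lemma 5** *Unfold a target $C$ from $\varphi_t$ in $G$ for $k+1$ rounds. All terms are defined, and every branch ends at $\varphi_{t+1}$. Some guard in this unfolding fails if and only if $t$ names $C$.*

**Proof of lemma:** By induction, the goals expanded in round $r$ have arguments $\langle s,t\bmod\ell_s,(r-1)d,x_s\rangle$. Since the terms are complete trees, all inputs of each node have the same level, so the terms are defined.

Suppose $r\le k$. Every guard term evaluates to $0$, because its root symbol does not belong to row $r$. Hence the guard holds. The $s$-th argument of call $r'$ has flag zero exactly when $x_s=0$, $r'=r$, and $C$'s term $t_{r,s}$ agrees with the assigned share.

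It follows that a goal with all flags zero occurs in round $k+1$ exactly when all of $C$'s recursive terms agree with the assigned shares.

In round $k+1$, every call evaluates to $\varphi_{t+1}$. The guard fails exactly when all flags are zero, all guard terms agree with the assigned shares, and the digits of those shares form the code of $C$'s guard predicate. ∎

Now consider the instances

$$e_t=(\varphi_t,\ G\cup\{\varphi_{t+1}\})\quad(1\le t<\Lambda),\qquad e_*=(\varphi_1,\ G\cup\{\varphi_\Lambda\}).$$

By Lemma 5, every target not named by $t$ covers $e_t$. No target covers $e_*$. Indeed, each target is named by some $t\in[\Lambda-1]$, so its unfolding from $\varphi_1$ meets a failing guard before it reaches the only base fact.

Let $H$ be any theory. If it fails to cover some $e_t$, that instance is a fingerprint. Otherwise $H\cup G\models\varphi_{t+1}\rightarrow\varphi_t$ for every $t\in[\Lambda-1]$. Then $H$ covers $e_*$, which is a fingerprint. Lemma 1 gives the query bounds. ∎

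Since $Dec_n$ has size linear in $n$, Proposition 3 and Theorem 4 match.

**Corollary 6** *With theories as hypotheses, the worst-case equivalence-query complexity of $d$-Depth-$k$-Rec, over determinate declarations of arity at most $a$ and size at most $n$, is $\Theta(n^\alpha)$.*

For $a=3$ and $d=k=1$, the parameters of the recursive clause of *append*, the exponent is $7$. For $a=3$ and $d=k=2$, it is $28$.

### 4.3 Adding a Base Clause

Cohen also learns a recursive clause together with a base clause, using an oracle that reports whether the base clause covers an instance. The same lower bound holds there, even with unlimited use of the oracle.

To see this, declare a new mode $stop(+)$ and add $p(X_1,\ldots,X_a)\leftarrow stop(X_1)$ to every target. Our counterexamples contain no $stop$-facts, so their labels do not change. The oracle is the same for all targets, so it gives no information.

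## 5. Lower Bounds with Small Counterexamples

A polynomial-time learner may spend more time when it receives a larger counterexample. The counterexamples of Theorem 4 grow with $k$, so that theorem leaves room for a running time whose degree is independent of $k$. We now exclude this for plain hypotheses.

**Theorem 7** *Fix an integer $c\ge1$ and put $m=cka\tau$. Let $\Delta$ be any nonempty set of guards, and let $\mathcal T$ consist of the $|\Delta|\,n^{ka\tau}$ members of $\mathcal T_n$ with guard in $\Delta$. Every plain program with at most $S$ clauses, $S\ge1$, has a fingerprint for $\mathcal T$ of size*

$$O\bigl(|\Delta|\,n^{1+1/c}\log^m(Sn)\bigr).$$

The proof occupies Sections 5.1–5.3. We begin with a chain of tests on which at most one target fails. By spacing the tests randomly, we show that a plain program must draw some conclusion from very few of them. A small number of these weakly supported conclusions can then be joined into a conclusion that every target rejects.

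### 5.1 A Chain of Tests

In this section let $b=\lceil n^{1/c}\rceil$, and encode indices in $[n]$ injectively by $c$ digits from $[b]$. The recursive calls of a target are then described by a word in $[b]^m$, its *key*. We identify a target with the pair $(\kappa,\gamma)$ of its key and guard.

A *test* is a pair $(l,v)\in[m]\times[b]$. A key *passes* it if its $l$-th letter is $v$. Each key passes $m$ tests and fails $T=m(b-1)$ tests.

Letter $l$ is a digit of the symbol chosen at some position $\pi$, in a row that we denote by $r(l)$. Let $U(l,v)$ contain the symbols at $\pi$ for which this digit is $v$, together with all symbols in rows $[k]\setminus\{r(l)\}$. Then:

- If a key passes $(l,v)$, each of its calls contains a symbol of $U(l,v)$.
- If it fails $(l,v)$, call $r(l)$ contains no such symbol.

Put $L=2T+1$. Let $Z\subseteq[L-1]$ contain exactly one element of each pair $\{1,2\},\ldots,\{2T-1,2T\}$. We will choose $Z$ shortly.

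For a target $(\kappa,\gamma)$, assign the $T$ tests that $\kappa$ fails bijectively to the elements of $Z$. Define a set $U_i$ of *marked* symbols for each *stage* $i\in[L]$:

- If $i\in Z$ carries the test $(l,v)$, then $U_i=U(l,v)$.
- If $i<L$ and $i\notin Z$, then $U_i=\emptyset$.
- $U_L$ contains every symbol not occurring in $\gamma$.

The description $E(\kappa,\gamma)$ has constants $\langle j,x\rangle$, with level $0\le j\le Ld$ and flag $x\in\{0,1\}$, and one further constant $\omega$. Its facts are as follows.

1. For each stage $i$, level $(i-1)d\le j<id$, and symbol $g$, it contains
$$g(\langle j,x_1\rangle,\ldots,\langle j,x_{a-1}\rangle,\langle j+1,y\rangle),\qquad y=\max(x_1,\ldots,x_{a-1},\mathbf 1[g\in U_i]).$$
At $j=(i-1)d$, only zero input flags are included. At other levels, all input flags are included.
2. Every guard predicate holds on every $a$-tuple of constants of a common level in $\{0,d,\ldots,Ld\}$, with one exception. The predicate of $\gamma$ does not hold on $(\langle Ld,0\rangle,\ldots,\langle Ld,0\rangle)$. We call this the *missing fact*.
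3. For each $i\in Z\cup\{L\}$, it contains the set $B_i$ of all goals whose arguments have level $id$ and whose flags are not all zero.
4. Every predicate of $Dec_n$ holds on $(\omega,\ldots,\omega)$.

This description is determinate and has size $O(nL)$. Write $\psi_i=p(\langle id,0\rangle,\ldots,\langle id,0\rangle)$.

**Lemma 8** *Every target other than $(\kappa,\gamma)$ derives $\psi_0$ from $E(\kappa,\gamma)$. Any goal outside $E(\kappa,\gamma)$ that a target derives from it is among $\psi_0,\ldots,\psi_{L-1}$.*

**Proof:** At $\psi_{i-1}$, for $i<L$, every guard holds, and every call yields either $\psi_i$ or a base fact. A key other than $\kappa$ passes the test of some stage, and at that stage all its calls yield base facts. At $\psi_{L-1}$ all calls yield base facts, and only the guard $\gamma$ fails. This proves the first assertion.

For the second, consider a goal at which a guard holds. If the guard's arguments are $\omega$, the goal is $p(\omega,\ldots,\omega)$, which is already present. Otherwise the guard's arguments have a common level $id$, so the goal's arguments have level $(i-1)d$. Their flags are zero, since no other constant of that level is an input to a symbol. ∎

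### 5.2 A Plain Program Uses Few Tests

Fix a plain program $H$ with at most $S$ clauses. All descriptions will use constants not occurring in $H$. Renaming such constants does not affect coverage. Set

$$w=\lceil\log_2(SL)\rceil,\qquad K=K_0\,|\Delta|\,nL\binom{m+w}{m},$$

where $K_0$ is a sufficiently large constant. Since $\binom{m+w}{m}\le(w+1)^m$, this value of $K$ satisfies the bound in Theorem 7.

Suppose that $H$ has no fingerprint of size at most $K$. Then the following hold for instances of that size.

**(A)** If at most one target rejects an instance, $H$ covers it.

**(B)** If $H$ covers an instance, some target covers it.

Let $E^-(\kappa,\gamma)$ be $E(\kappa,\gamma)$ with the sets $B_i$ removed.

**Lemma 9** *The set $Z$ can be chosen so that the following holds. For every $(\kappa,\gamma)\in\mathcal T$, there are $i_0<L$ and $J\subseteq Z$ with $|J|\le w$ such that $H$ derives $\psi_{i_0}$ from*

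$$E^-(\kappa,\gamma)\cup\bigcup_{i\in J\cup\{L\}}B_i .$$

**Proof:** Consider a constant-free clause $C$ of $H$ over the predicates of $Dec_n$. Call a variable *anchored* if it is a head variable or is connected to one by a sequence of body literals sharing variables. Call a literal anchored if its variables are.

Fix one such sequence for each anchored variable. Define the variable's *offset* by starting at zero in the head and following the sequence. Add one on passing from an input of a symbol to its output, subtract one in the reverse direction, and otherwise add zero. The offset of an anchored $p$-literal in the body is that of its first argument. For $0\le i_0<L$, put

$$J(C,i_0)=\{\,i\in[L-1] : (i-i_0)d\text{ is the offset of an anchored }p\text{-literal in the body of }C\,\}.$$

These sets do not depend on $Z$, $\kappa$ or $\gamma$, and there are at most $SL$ of them.

Choose the element of $Z$ in each pair independently and uniformly. A fixed set with more than $w$ elements lies in $Z$ with probability at most $2^{-w-1}$. Since $SL\,2^{-w-1}\le1/2$, we can fix $Z$ so that every $J(C,i_0)$ contained in $Z$ has at most $w$ elements.

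Now write $E=E(\kappa,\gamma)$. By Lemma 8 and (A), $H$ derives $\psi_0$ from $E$. As $\psi_0\notin E$, some ground instance $C\theta$ of a clause of $H$ has its body in $E$ and its head outside $E$. By (B) and Lemma 8, that head is $\psi_{i_0}$ for some $i_0<L$. In particular, $C$ is constant-free and uses only predicates of $Dec_n$.

Change $\theta$ to send every unanchored variable to $\omega$. The body remains in $E$, since each literal has only anchored variables or only unanchored ones.

No fact mixes $\omega$ with another constant. Away from $\omega$, every symbol takes inputs of one level to an output of the next, and every other fact stays within one level. Hence an anchored variable is mapped to level $i_0d$ plus its offset.

It follows that $J=J(C,i_0)$ is contained in $Z$, so $|J|\le w$. It also follows that every anchored $p$-literal is mapped into some $B_i$ with $i\in J\cup\{L\}$. The modified $C\theta$ is the required derivation. ∎

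Let $A(\kappa,\gamma)$ be the set of tests carried by the stages in $J$. It has at most $w$ elements, and $\kappa$ fails all of them. Say that a set of tests *excludes* a key if the key fails every test in the set.

**Lemma 10** *Suppose that every key is excluded by some member of a family of sets of at most $w$ tests. Then some subfamily with at most $\binom{m+w}{m}$ members has the same property.*

**Proof:** This is an application of Bollobás's (1965) set-pair inequality. See Appendix A. ∎

Apply Lemma 10 separately for each $\gamma\in\Delta$. We obtain a list of at most $|\Delta|\binom{m+w}{m}$ pairs with the following property: for every target $(\kappa',\gamma)$, some listed pair $(\kappa,\gamma)$ has $A(\kappa,\gamma)$ excluding $\kappa'$.

### 5.3 Joining the Chains

We extend $E^-(\kappa,\gamma)$ to a *block* for each listed pair. The purpose is to make the base facts used in Lemma 9 derivable from a single later goal. The construction uses the pair's values of $i_0$ and $J$, and an *exit* constant $u$.

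Allow a third flag, $2$. Add a stage $L+1$ with $U_{L+1}=\emptyset$, and identify all constants of its final level $(L+1)d$ with $u$. Define

$$\eta_j(x)=\begin{cases}2&\text{if }x=1\text{ and }j=id\text{ with }i\in J\cup\{L\},\\ 0&\text{if }x=1\text{ and }j\text{ is any other multiple of }d,\\ x&\text{otherwise.}\end{cases}$$

At every level $j$ of every stage $i$, include the symbol facts for all input flags in $\{0,1,2\}$, with output flag

$$y=\max\bigl(\eta_j(x_1),\ldots,\eta_j(x_{a-1}),\mathbf 1[g\in U_i]\bigr).$$

Include the guard facts at levels $0,d,\ldots,Ld$ for all flags, apart from the missing fact. Retain the facts on $\omega$. The block is determinate, contains $E^-(\kappa,\gamma)$, and has size $O(nL)$. Its *root* is the goal $\psi_{i_0}$.

Take copies of the blocks that share only $\omega$, in list order. Let the exit of each block be the constant $\langle i_0d,0\rangle$ occurring in the next block's root. Let the last exit be $\omega$. Call the union $D^*$.

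Each input tuple is defined in just one block, apart from the common facts on $\omega$, so $D^*$ is determinate. Its only base fact is $p(\omega,\ldots,\omega)$. Every guard predicate holds on $(u,\ldots,u)$ for every exit $u$, because $i_0<L$. For sufficiently large $K_0$, we have $|D^*|+1\le K$.

**Lemma 11** *In each block, with exit $u$:*

1. *Every target derives every member of $B_i$, for $i\in J\cup\{L\}$, from $D^*\cup\{p(u,\ldots,u)\}$.*
2. *A target derives the root from $D^*$ only if it derives $p(u,\ldots,u)$.*
3. *A target with guard $\gamma$ whose key is excluded by $A(\kappa,\gamma)$ does not derive the root from $D^*$.*

**Proof:** From any goal at a stage boundary of the block, all terms are defined and every branch reaches $p(u,\ldots,u)$. No earlier goal on a branch is a base fact of $D^*$. This proves part 2.

For part 1, a member of $B_i$ has flag $1$ in some argument $s$, and $\eta_{id}$ reads this flag as $2$. Every term $t_{r,s}$ has $X_s$ at its leaves. Thus argument $s$ of every subsequent goal and guard has flag $2$ until the exit is reached. No guard evaluates to the missing fact, so the derivation succeeds.

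For part 3, call a goal at level $id$ *clean* if $\eta_{id}$ maps all its flags to zero. The root is clean. We claim that a clean goal at level $(i-1)d$, with $i<L$, has a clean subgoal.

If $i\notin J$, any call produces flags in $\{0,1\}$, and $\eta_{id}$ maps both to zero. If $i\in J$ carries $(l,v)$, the key fails that test. Call $r(l)$ then has no marked symbol and produces only zero flags. This proves the claim.

Some branch therefore reaches a clean goal at level $(L-1)d$. There $\gamma$ has no marked symbol, so it evaluates to the missing fact. The root is not derivable. ∎

**Proof of Theorem 7:** We show that $H$ derives every root from $D^*$, working backward through the blocks.

The exit goal of the last block belongs to $D^*$. Suppose $H$ derives the exit goal of some block. By Lemma 11(1), (A), and chaining, it derives all the facts in $B_i$ for $i\in J\cup\{L\}$. By Lemma 9 and chaining, it derives the block's root. That root is the exit goal of the preceding block.

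Thus $H$ derives the first root. On the other hand, each target fails to derive some root, by the choice of the list and Lemma 11(3). By Lemma 11(2), it also fails to derive the first root. This contradicts (B). ∎

### 5.4 Consequences for Running Time

**Corollary 12** *For every $\epsilon>0$ there is $\delta>0$ such that a deterministic learner for $\mathcal T_n$ using plain programs with at most $2^{n^\delta}$ clauses can be forced to ask:*

- *$n^{ka\tau}-1$ queries, answered by counterexamples of size $O(n^{1+\epsilon})$;*
- *$n^\alpha-1$ queries, answered by counterexamples of size $O(n^{a\tau+2+\epsilon})$.*

**Proof:** Take $c\ge2/\epsilon$ and $\delta=\epsilon/(2m)$. Apply Theorem 7 and Lemma 1, first with one guard and then with all $n^{a\tau+1}$ guards. ∎

**Corollary 13** *Suppose a deterministic learner identifies $d$-Depth-$k$-Rec using explicitly written plain programs, and its running time at every point is $O((|Dec|+|DB|+n_t+n_e)^\beta)$. Then $\beta\ge ka\tau$.*

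**Proof:** Otherwise choose $\epsilon>0$ with $\beta(1+\epsilon)<ka\tau$, and use the first teacher of Corollary 12. As long as all answers have been its fingerprints, the time spent is $O(n^{\beta(1+\epsilon)})$. For large $n$, the next hypothesis therefore has at most $2^{n^\delta}$ clauses, and the teacher can continue. By induction, the learner asks $n^{ka\tau}-1$ queries in time $O(n^{\beta(1+\epsilon)})$, a contradiction. ∎

In particular, polynomial identification with plain hypotheses is impossible if any one of $k$, $d$ and $a$ is unbounded. For $a\ge3$, the degree of the running time must grow exponentially with the depth.

## 6. Relaxing the Restrictions on Hypotheses

Theorem 4 requires hypotheses to be theories, and Theorem 7 requires them to be plain. We now show that neither requirement can be dropped.

Put $h=(a(|DB|+n_e+1))^a$. This bounds the number of goals on the constants of the database and any one counterexample, ignoring facts with undeclared predicates.

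**Theorem 14** *For declarations of size $n$, the language $d$-Depth-$k$-Rec is identifiable in polynomial time:*

1. *with $O(n^{a\tau+1}\log n)$ queries, using majority votes of clauses;*
2. *with $O(h\,n^{a\tau+1}\log n)$ queries, using Datalog programs with invented predicates.*

*If the target is known to lie in $\mathcal T_n$, the bounds improve to $O(\log n)$ and $O(h\log n)$.*

**Proof:** Maintain all $P$ candidates of Section 3, updating each one that misclassifies a counterexample. At least one always survives.

Suppose that each counterexample updates at least a $1/R$ fraction of the surviving candidates. Starting from $\nu$ candidates, at most $\nu(M+1)$ updates are possible. While more than $\nu/2$ survive, each counterexample causes more than $\nu/(2R)$ updates. The population therefore halves within $O(R(M+1))$ counterexamples, and the total number is

$$O\bigl(R(M+1)\log(2P)\bigr).$$

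For part 1, classify each instance by majority vote. Then $R=2$ suffices.

For part 2, keep an estimate $\hat h$, initially $1$. With $\nu$ surviving candidates, set $\theta=\lceil\nu(1-1/(2\hat h))\rceil$. The hypothesis contains the $i$-th candidate with $p$ renamed to a new predicate $p_i$. It also contains the following clauses, in which $c_{i,j}$ says that at least $j$ of $p_1,\ldots,p_i$ hold:

$$\begin{aligned}
p_i(\bar X)&\leftarrow p(\bar X) &&(1\le i\le\nu),\\
c_{i,0}(\bar X)&\leftarrow &&(0\le i\le\nu),\\
c_{i,j}(\bar X)&\leftarrow c_{i-1,j}(\bar X) &&(1\le j<i\le\nu),\\
c_{i,j}(\bar X)&\leftarrow c_{i-1,j-1}(\bar X)\wedge p_i(\bar X) &&(1\le j\le i\le\nu),\\
p(\bar X)&\leftarrow c_{\nu,\theta}(\bar X).
\end{aligned}$$

This program has polynomial size. It repeatedly adds any goal that at least $\theta$ candidates derive from the facts obtained so far. Being constant-free, it can derive $f$ using only the constants of $DB$, $D$ and $f$ whenever it derives $f$ at all.

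If there are more than $\hat h$ goals on these constants, double $\hat h$. This happens $O(\log h)$ times, and always $\hat h\le2h$. Any other counterexample $(f,D)$ falls into one of two cases.

- **It is positive.** Fewer than $\theta$ candidates cover it, so more than $\nu/(2\hat h)$ are updated.
- **It is negative.** The hypothesis reaches $f$ by adding at most $\hat h$ goals. Each addition is opposed by at most $\nu/(2\hat h)$ candidates. At least $\nu/2$ candidates accept every addition. By chaining, they cover $(f,D)$ and are discarded.

Thus $R=4h$ suffices.

For $\mathcal T_n$, use the targets themselves as candidates and discard each at its first error. The same argument applies with $M=0$ and $P=n^\alpha$. ∎

Part 1 is optimal up to its logarithmic factor. Fix the recursive calls and allow any set of the $n^{a\tau+1}$ guards in the body. These clauses belong to $d$-Depth-$k$-Rec. Such a clause covers $(\psi_{L-1},E(\kappa,\gamma))$ exactly when it omits $\gamma$. The teacher can therefore present one such instance for each guard, each time choosing the label opposite to the hypothesis.

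Comparing Theorem 14 with the lower bounds gives three further conclusions.

- On $\mathcal T_n$, requiring hypotheses to be theories raises the query complexity from $O(\log n)$ to $\Theta(n^\alpha)$.
- Forcing $n^\alpha-1$ queries on $\mathcal T_n$ against all theories requires counterexamples of size $\Omega((n^\alpha/\log n)^{1/a})$. The size in Theorem 4 is within a factor $O(n\log n)$ of this.
- With an empty database and counterexamples of size $O(n^{1+\epsilon})$, invented predicates give a query exponent independent of $k$. Polynomial-size plain programs require exponent at least $ka\tau$, although no target contains an invented predicate.

## 7. Related Work

The closest work is Cohen's pair of papers. The algorithm and normal form of Section 3 are from Cohen (1995a), which builds on the determinate clauses of Muggleton and Feng (1992) and credits forced simulation also to Ling (1991). Cohen (1995b) proves cryptographic hardness when the number of recursive calls is unbounded. That result covers pac-prediction with any efficiently evaluable hypotheses. Ours concern the more demanding equivalence-query model, are unconditional, and give the exact exponent inside the learnable class.

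Khardon (1999) and Arias and Khardon (2006) obtain query lower bounds for first-order Horn expressions from the VC dimension. A bound of that kind applies to arbitrary classifiers. By Theorem 14, it cannot exceed $O(n^{a\tau+1}\log n)$ for the present class, so it cannot show that the exponent grows with $k$.

Lemma 1 follows Angluin (1988, 1990). Angluin's singleton example requires one query for all but one of the targets when hypotheses must come from the target class, but a single additional hypothesis removes the difficulty. Theorem 4 exhibits the same behavior for all first-order theories. Lemma 9 adapts the random-restriction idea behind her lower bound for DNF. The additional steps are to use levels to control arbitrary clause bodies, and to join the resulting inferences by recursion.

The voting algorithms descend from halving and weighted majority (Littlestone, 1988; Littlestone & Warmuth, 1994). Tiwari et al. (2026) apply halving to the deductive closures of recursive templates, without requiring the vote to be a theory.

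That majority judgments need not be deductively closed is known as the discursive dilemma (List & Pettit, 2002). The supermajority used in Theorem 14 is in the spirit of the quota rules of Dietrich and List (2007). Braverman et al. (2026) note the related Condorcet obstruction to learning rankings by majority vote. They also show that proper learning of finite classes needs few queries against *symmetric* teachers, which include those giving random counterexamples. The adversarial teacher is thus essential to Theorem 4.

## 8. Conclusions

Among learners that conjecture logical theories, forced simulation makes the optimal worst-case number of equivalence queries, up to a constant factor, for every fixed $a\ge2$ and $d,k\ge1$. The product of the number of guesses and the length of the most specific clause is unavoidable. For plain programs of polynomial size, the entire factor contributed by guessing is already forced by nearly linear-size counterexamples. Predicate invention removes the dependence of the exponent on $k$ in that setting.

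Two questions remain. For plain programs and nearly linear-size counterexamples, our bounds place the query exponent between $ka\tau$ and $(k+1)a\tau+1$, but do not determine it. Also, our descriptions are general determinate structures, and fewer queries may suffice when they must encode ordinary lists or trees.

## Appendix A. Additional Proofs

**Proof of Lemma 2:** Name each variable of the target by a term. A head variable is named by its first head position. Any other variable is named by the partial function for its first output occurrence, applied to the names of that literal's inputs. These terms have depth at most $d$.

Replace each literal with outputs by one equation per output position, equating the corresponding function term with the name of the variable there. Express repetitions in the head by equations as well. In the remaining literals, replace variables by their names. By determinacy, the resulting conditions and calls define an equivalent clause.

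For the second assertion, suppose that $\langle\rho,\Gamma\rangle$ covers $(f,D)$. Then so does $\langle\rho,\emptyset\rangle$. A derivable goal that is not a base fact must satisfy $\Gamma$, and its uniquely determined subgoals must be derivable. By induction, every active goal is derivable and satisfies $\Gamma$.

Conversely, take a proof using $\langle\rho,\emptyset\rangle$ and cut it off at base facts. It applies the clause only at active goals. If $\Gamma$ holds at all of these, it is also a proof using $\langle\rho,\Gamma\rangle$. ∎

**Proof of Lemma 10:** Take a minimal subfamily $A_1,\ldots,A_z$ that excludes every key. For each $i$, some key is excluded by $A_i$ alone. Let $Y_i$ be the set of $m$ tests passed by that key. Then $A_i\cap Y_j=\emptyset$ exactly when $i=j$.

We give the standard random-order proof of the set-pair inequality. Order all tests uniformly at random. The event that every element of $A_i$ precedes every element of $Y_i$ has probability

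$$\binom{m+|A_i|}{m}^{-1}\ge\binom{m+w}{m}^{-1}.$$

These events are disjoint. If those for $i\ne j$ both occurred, an element of $A_i\cap Y_j$ would both precede and follow an element of $A_j\cap Y_i$. Hence $z\le\binom{m+w}{m}$. ∎
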